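# THE CONTINUOUS VECTOR FUNCTIONS COVERED BY THE CONVEX INTERIOR MAPPING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m\ge2$, we characterize by an inequality on increments the continuous maps $f:\mathbb R^n\to\mathbb R^m$ which satisfy the hypothesis of the Jeyakumar–Luc convex interior mapping theorem for some approximate Jacobian. Near the base point, these maps are Hölder continuous and send each small ball onto a set containing a ball of comparable diameter. Nevertheless, when $2\le m<n$, all their level sets can have Hausdorff dimension greater than $n-m$. As an application, when an equality constraint is present, the associated multiplier rule holds automatically at every feasible point near which the data are not Hölder continuous.

## 1. Introduction

Interior mapping theorems turn the surjectivity of a derivative into the solvability of nonlinear equations, and so lead to multiplier rules. Pourciau [13] proved such a theorem for locally Lipschitz maps on convex sets. Jeyakumar and Luc [10, Theorem 3.3] extended it to continuous maps $f:\mathbb R^n\to\mathbb R^m$. For a convex set $C$ and $a\in\overline C$, they showed that $f(a)\in\operatorname{int}f(C)$ under the following hypothesis.

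**(H)** *The map $f$ has an approximate Jacobian map $\partial f$, upper semicontinuous at $a$, such that $Ma\in\operatorname{int}M(C)$ for every matrix $M$ in*
$$\mathcal J:=\overline{co}\,\partial f(a)\ \cup\ co\big[(\partial f(a))_\infty\setminus\{0\}\big].$$

Every continuous map has approximate Jacobians, and they are far from unique. It is therefore natural to ask which continuous maps satisfy (H). For $m=1$ they can be very rough: $t\mapsto t+\phi(t)$ qualifies, with $C=\mathbb R$, for every continuous nondecreasing $\phi$.

Our aim is to answer this question for $m\ge2$. Write $B_n(x,r)$ for the closed ball and put
$$\omega(x,r):=\operatorname{diam}f(B_n(x,r)).$$
We prove that (H) holds if and only if there is $\kappa>0$ such that every unit vector $v\in\mathbb R^m$ admits a unit vector $u_v$, tangent to $C$ at $a$, with
$$\langle v,f(x+tu_v)-f(x)\rangle\ge\kappa\,(t+\omega(x,t))$$
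for $x$ near $a$ and small $t>0$, uniformly in $v$. We deduce that $f$ is Hölder continuous near $a$ and that, for some $\kappa_1>0$ and all small $r$,
$$B_m(f(a),\kappa_1\omega(a,r))\subseteq f(C\cap B_n(a,r))\subseteq B_m(f(a),\omega(a,r)).$$
This gives the exact rate of openness up to a constant factor.

In the opposite direction, for $2\le m<n$ we construct maps satisfying (H) at every point, with $C=\mathbb R^n$, all of whose level sets have dimension greater than $n-m$. No locally Lipschitz map has this property. Given $p>n/(n-m+1)$, these maps can also be chosen outside $W^{1,p}_{loc}$.

The closest earlier result, and the model for ours, is due to Kovalev [11]; see also [12]. He proved that a nonconstant map of $\mathbb R^n$, $n\ge2$, satisfying
$$\langle f(x)-f(y),x-y\rangle\ge\delta\|f(x)-f(y)\|\,\|x-y\|$$
for some $\delta>0$ is quasisymmetric. This corresponds to $m=n$ and $u_v=v$. Here $f$ need not be injective. Nor can one simply restrict it to an $m$-dimensional subspace, since a compact convex set of surjective matrices need not be invertible on any common subspace [2].

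For square matrices, an example in [8] shows that the condition on $\mathcal J$ is stronger than uniform invertibility. Sharp integrability exponents for derivatives in certain convex cones were found in [6]. Gennaioli and Rindler [5] recently obtained some exponent $p>1$ for every pointed closed convex cone without rank-one matrices. Our construction limits that exponent even for cones of full-rank matrices. We use their theorem only in Corollary 3.5.

Section 2 converts (H) into monotonicity along cones. Section 3 contains the characterization and the sharpened interior mapping theorem. Section 4 constructs the maps with large level sets. Section 5 treats the multiplier rule.

## 2. Approximate Jacobians

Throughout, $f:\mathbb R^n\to\mathbb R^m$ is continuous, $C\subseteq\mathbb R^n$ is convex with relative interior $\operatorname{ri}C$, and $a\in\overline C$. The tangent cone $T(C,a)$ is the closure of $\{t(z-a):t\ge0,\ z\in C\}$. Vectors carry the Euclidean norm and matrices the operator norm.

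Following [9], a nonempty closed set $\partial f(x)$ of $m\times n$ matrices is an *approximate Jacobian* of $f$ at $x$ if, for all $u\in\mathbb R^n$ and $v\in\mathbb R^m$,
$$\limsup_{t\downarrow0}\frac{\langle v,f(x+tu)-f(x)\rangle}{t}\le\sup_{M\in\partial f(x)}\langle v,Mu\rangle .$$
The set of all matrices always qualifies. An *approximate Jacobian map* assigns such a set to each $x$, and then satisfies the mean value theorem [9]
$$f(y)-f(x)\in\overline{co}\big(\partial f([x,y])(y-x)\big).\tag{2.1}$$
It is *upper semicontinuous* at $a$ if, for each $\epsilon>0$, the set $\partial f(x)$ lies in the $\epsilon$-neighborhood of $\partial f(a)$ for all $x$ near $a$. The *recession cone* $K_\infty$ of a set $K$ consists of the limits of sequences $t_iM_i$ with $M_i\in K$ and $t_i\downarrow0$.

**Lemma 2.1.** *Let $K$ be a nonempty closed set of matrices. Suppose that on an open set $U$ the map $f$ is the pointwise limit of $C^1$ maps $f_j$ with $\nabla f_j(U)\subseteq K$. Then $K$ is an approximate Jacobian of $f$ at every point of $U$.*

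*Proof.* If $t>0$ and $[x,x+tu]\subseteq U$, then $\langle v,f_j(x+tu)-f_j(x)\rangle\le t\sup_{M\in K}\langle v,Mu\rangle$. Let $j\to\infty$. □

For a nonempty compact convex set $Q$ of surjective matrices, put
$$K_Q:=\{tM:t\ge1,\ M\in Q\}.$$
This set is closed and convex, and $(K_Q)_\infty\setminus\{0\}=\{tM:t>0,\ M\in Q\}$ is convex. So if Lemma 2.1 applies with $K=K_Q$, then (H) holds with $C=\mathbb R^n$ at every point of $U$.

The multiplier rule requires a slightly more general hypothesis. Let $S$ be a nonempty compact set of unit vectors in $\mathbb R^m$.

**(H$_S$)** *The map $f$ has an approximate Jacobian map, upper semicontinuous at $a$, such that for all $v\in S$ and $M\in\mathcal J$ there is $z\in C$ with $\langle v,M(z-a)\rangle>0$.*

By the separation theorem, (H) is the case in which $S$ is the whole unit sphere.

**Lemma 2.2.** *Assume (H$_S$). There are $c\in(0,1)$, a ball $V=B_n(a,\delta)$, a polytope $P\subseteq\operatorname{ri}C$ and a continuous map $z:S\to P$ such that, for all $v\in S$, $x\in V$ and $M\in\partial f(V)$,*
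$$P\subseteq B_n(x,1/c),\qquad\|z(v)-x\|\ge c,$$
$$\langle v,M(z(v)-x)\rangle\ge3c\,(1+\|M\|)\,\|z(v)-x\|.$$

*Proof.* Let $Z$ be the closure of the bounded set
$$\{(M,1)/(1+\|M\|):M\in\partial f(a)\}.$$
The points added by the closure have the form $(N,0)$, where $N\in(\partial f(a))_\infty$ and $\|N\|=1$.

Let $(X,s)\in co\,Z$. If $s=0$, then $X\in co[(\partial f(a))_\infty\setminus\{0\}]$. If $s>0$, then
$$X/s\in co\,\partial f(a)+co\,(\partial f(a))_\infty\subseteq\overline{co}\,\partial f(a).$$
In both cases $X$ is a positive multiple of an element of $\mathcal J$.

Fix $v\in S$. By (H$_S$), the compact convex set $\{X^Tv:(X,s)\in co\,Z\}$ does not meet the polar cone of $T(C,a)$. Strong separation gives $u\in T(C,a)$ with $\min_{(X,s)\in Z}\langle v,Xu\rangle>0$. Positive multiples of vectors in $\operatorname{ri}C-a$ are dense in $T(C,a)$, so we may take $u=z_v-a$ with $z_v\in\operatorname{ri}C$. The minimum stays bounded away from zero when $v$ varies slightly and $z_v$ is kept fixed.

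Cover $S$ by finitely many of the resulting neighborhoods, and let $P$ be the convex hull of the corresponding points $z_v$. A partition of unity gives a continuous map $z:S\to P$ and $\gamma>0$ with
$$\langle v,M(z(v)-a)\rangle\ge2\gamma(1+\|M\|)\qquad(v\in S,\ M\in\partial f(a)).$$
Since $\partial f$ is upper semicontinuous at $a$ and $P$ is bounded, for small $\delta$ we have
$$\langle v,M(z(v)-x)\rangle\ge\gamma(1+\|M\|)\qquad(v\in S,\ x\in V,\ M\in\partial f(V)).$$
This forces $\|z(v)-x\|\ge\gamma$. Let $L\ge1$ bound the distances between points of $V$ and points of $P$. Any positive $c<\min\{\gamma/(3L),1/L\}$ has the required properties. □

With $c$ and $V$ fixed in this way, call a pair $(v,u)$ of unit vectors an *ascent pair* if
$$\langle v,Mu\rangle\ge3c(1+\|M\|)\qquad\text{for all }M\in\partial f(V).\tag{2.2}$$
Thus $\big(v,(z(v)-x)/\|z(v)-x\|\big)$ is an ascent pair whenever $v\in S$ and $x\in V$.

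**Lemma 2.3.** *Let $(v,u)$ be an ascent pair, $\|w-u\|\le c$ and $t\ge0$. If $x$ and $x+tw$ belong to $V$, then*
$$\langle v,f(x+tw)-f(x)\rangle\ge c\,\big(t+\|f(x+tw)-f(x)\|\big).$$

*Proof.* For $\|v'-v\|\le c$ and $M\in\partial f(V)$,
$$\langle v',Mw\rangle\ge\langle v,Mu\rangle-(2c+c^2)\|M\|\ge c.$$
By (2.1), $\langle v',f(x+tw)-f(x)\rangle\ge ct$. Minimize the left side over $v'$. □

## 3. A Sharp Convex Interior Mapping Theorem

A *great circle* is the set of unit vectors of a two-dimensional subspace of $\mathbb R^m$. In the next two lemmas we assume that (H$_S$) holds and that $S$ contains a great circle. We keep the notation of Lemma 2.2.

The first lemma is where $m\ge2$ enters. The idea is that every hyperplane contains an ascent direction. A point slightly outside a ball therefore lies between two points of the ball, in an order for which some function $\langle v,f\rangle$ is increasing.

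**Lemma 3.1.** *There are $c_1,\beta>0$ such that*
$$\omega(x,R)\le c_1(R/r)^\beta\,\omega(x,r)\tag{3.1}$$
*whenever $0<r\le R$ and $B_n(x,R)\subseteq V$.*

*Proof.* We first show that for every unit vector $e\in\mathbb R^n$ there is an ascent pair $(v,u)$ with $u\perp e$. For $v$ on the great circle, put
$$u(v)=\frac{z(v)-a}{\|z(v)-a\|},\qquad\tilde u(v)=\frac{u(v)-u(-v)}2 .$$
Averaging (2.2) for $(v,u(v))$ and $(-v,u(-v))$ shows that $(v,\tilde u(v))$ also satisfies (2.2). Hence $0<\|\tilde u(v)\|\le1$, and normalizing $\tilde u(v)$ gives an ascent pair. The function $v\mapsto\langle e,\tilde u(v)\rangle$ is continuous and odd on a circle, so it has a zero. This proves the assertion.

Put $b=\sqrt{1+c^2}$. Write a point of $B_n(x,R)$ as $y=x+\rho e$, with $\|e\|=1$ and $0\le\rho\le R$. Choose an ascent pair $(v,u)$ with $u\perp e$, and set
$$t=c\rho/b^2,\qquad y_\pm=y-cte\pm tu.$$
Then $\|y_\pm-x\|^2=(\rho-ct)^2+t^2=\rho^2/b^2$, so $y_\pm\in B_n(x,R/b)$. Also $y-y_-=t(u+ce)$ and $y_+-y=t(u-ce)$. Two applications of Lemma 2.3 give
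$$c\|f(y)-f(y_-)\|\le\langle v,f(y)-f(y_-)\rangle\le\langle v,f(y_+)-f(y_-)\rangle\le\omega(x,R/b).$$
Consequently $\omega(x,R)\le(1+2/c)\,\omega(x,R/b)$. Iteration gives (3.1) with $c_1=1+2/c$ and $\beta=\log c_1/\log b$. □

**Lemma 3.2.** *There is $\kappa>0$ such that every ascent pair $(v,u)$ satisfies*
$$\langle v,f(x+tu)-f(x)\rangle\ge\kappa\,(t+\omega(x,t))\quad\text{whenever }t>0,\ B_n(x,2t)\subseteq B_n(a,\delta).\tag{3.2}$$

*Proof.* Denote the left side by $\Delta$. Lemma 2.3 gives $\Delta\ge ct$.

Let $x'=x+tu/2$ and $y\in B_n(x',ct/2)$. Both $y-x$ and $x+tu-y$ have the form $(t/2)w$ with $\|w-u\|\le c$. By Lemma 2.3,
$$c\|f(y)-f(x)\|\le\langle v,f(y)-f(x)\rangle\le\Delta .$$
Thus $\omega(x',ct/2)\le2\Delta/c$. Since $B_n(x,t)\subseteq B_n(x',3t/2)\subseteq V$, Lemma 3.1 gives
$$\omega(x,t)\le c_1(3/c)^\beta\,\frac{2\Delta}{c}.$$
The two lower bounds for $\Delta$ yield (3.2). □

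We can now answer the question of the Introduction.

**Theorem 3.3.** *Let $S$ contain a great circle. The following are equivalent.*

i) *Hypothesis (H$_S$) holds.*

ii) *There are $\kappa,\delta>0$ such that every $v\in S$ admits a unit vector $u_v\in T(C,a)$ for which (3.2) holds with $u=u_v$.*

*In particular, for $m\ge2$, condition ii) on the whole unit sphere is equivalent to (H). The implication ii) ⇒ i) holds without the assumption of a great circle.*

*Proof.* If i) holds, apply Lemma 3.2 with $u_v=(z(v)-a)/\|z(v)-a\|$.

Assume ii), and consider the closed convex set
$$K:=\{M:\langle v,Mu_v\rangle\ge\kappa(1+\|M\|)\text{ for all }v\in S\}.\tag{3.3}$$
Let $U=\operatorname{int}B_n(a,\delta/2)$. For $0<\epsilon<\delta/4$, let $f_\epsilon$ be the convolution of $f$ with a smooth probability density supported in $B_n(0,\epsilon)$. For $x\in U$, $0<t<\delta/8$ and $\|w\|=1$, averaging (3.2) gives
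$$\langle v,f_\epsilon(x+tu_v)-f_\epsilon(x)\rangle\ge\kappa\big(t+\|f_\epsilon(x+tw)-f_\epsilon(x)\|\big).$$
Divide by $t$, let $t\downarrow0$ and maximize over $w$. We obtain $\nabla f_\epsilon(U)\subseteq K$.

Define $\partial f(x)$ to be $K$ for $x\in U$ and the set of all matrices elsewhere. By Lemma 2.1 this is an approximate Jacobian map, and it is upper semicontinuous at $a$. Each $N\in K_\infty$ satisfies $\langle v,Nu_v\rangle\ge\kappa\|N\|$. Hence $\langle v,Mu_v\rangle>0$ for all $M\in\mathcal J$ and $v\in S$. Since $u_v\in T(C,a)$, hypothesis (H$_S$) follows. □

The use of Brouwer's theorem in part ii) of the next result is classical in this subject; compare Halkin [7]. The radius comes from Lemmas 3.1 and 3.2.

**Theorem 3.4.**

i) *If (H$_S$) holds and $S$ contains a great circle, then $f$ is Hölder continuous near $a$. In particular, this is so under (H) when $m\ge2$.*

ii) *If (H) holds and $m\ge2$, there are $\kappa_1,\delta_1>0$ such that*
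$$B_m\big(f(x),\kappa_1\omega(x,r)\big)\subseteq f\big(C\cap B_n(x,r)\big)$$
*for all $x\in\overline C\cap B_n(a,\delta_1)$ and $0<r\le\delta_1$.*

*Proof.* i) Fix an ascent pair $(v,u)$, put $R=\delta/3$, and let $x\in B_n(a,R)$. Set $\phi(t)=\langle v,f(x+tu)-f(x)\rangle$. For $0<t\le R/2$, inequality (3.2) at the point $x+tu$ gives
$$\phi(2t)-\phi(t)\ge\kappa\,\omega(x+tu,t)\ge\kappa\,\phi(t).$$
Using (3.2) also at $x$, we get, for $j\ge0$,
$$\kappa\,\omega(x,2^{-j}R)\le\phi(2^{-j}R)\le(1+\kappa)^{-j}\phi(R)\le(1+\kappa)^{-j}\omega(a,\delta).$$
So $f$ is Hölder continuous on $B_n(a,R)$ with exponent $\log_2(1+\kappa)$.

ii) Take $\delta_1=\min\{\delta/3,1\}$ and put $P'=x+cr(P-x)$. Since $P\subseteq\operatorname{ri}C\cap B_n(x,1/c)$, $x\in\overline C$ and $0<cr<1$, the polytope $P'$ lies in $C\cap B_n(x,r)$.

Suppose $y\notin f(P')$, and put $v(w)=(y-f(w))/\|y-f(w)\|$ for $w\in P'$. The continuous map
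$$w\mapsto x+cr\big(z(v(w))-x\big)$$
sends $P'$ into itself, so it has a fixed point $w$. Let $v=v(w)$. By Lemma 2.2, $w=x+tu$, where $(v,u)$ is an ascent pair and $c^2r\le t\le r$. By (3.2) and (3.1),
$$\begin{aligned}
\|y-f(x)\|&\ge\langle v,y-f(x)\rangle=\|y-f(w)\|+\langle v,f(w)-f(x)\rangle\\
&>\kappa\,\omega(x,c^2r)\ge\kappa c_1^{-1}c^{2\beta}\,\omega(x,r).
\end{aligned}$$
This proves the inclusion with $\kappa_1=\kappa c_1^{-1}c^{2\beta}$. □

Since $\omega(x,r)\ge\kappa r$ by (3.2), part ii) contains the case $m\ge2$ of [10, Theorem 3.3].

For the next corollary we quote [5, Theorem 1.9], specialized to the operator curl. Let $K_0$ be a closed convex cone with $K_0\cap(-K_0)=\{0\}$ that contains no matrix of rank one. If $f$ has bounded variation in an open ball and $dDf/d|Df|\in K_0$ holds $|Df|$-almost everywhere, then $f\in W^{1,p}_{loc}$ there for some $p>1$. The weaker conclusion $f\in W^{1,1}$ already follows from Alberti's rank-one theorem [1].

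**Corollary 3.5.** *Assume (H) and $m\ge2$. Then $f$ belongs to $W^{1,p}$ near $a$ for some $p>1$. If $m=n$, then $f$ is quasiconformal near $a$.*

*Proof.* Take $K$, $U$ and $f_\epsilon$ from the proof of Theorem 3.3, and fix a unit vector $v$. For $0\le\chi\in C_c^\infty(U)$,
$$\kappa\int\chi\|\nabla f_\epsilon\|\le\int\chi\,\langle v,\nabla f_\epsilon\,u_v\rangle=-\int\langle v,f_\epsilon\rangle\langle\nabla\chi,u_v\rangle .$$
The right side is bounded as $\epsilon\to0$, so $f$ has locally bounded variation in $U$. Moreover, all the matrices $\int\chi\,dDf$ lie in the closed convex cone
$$K_0=\{M:\langle v,Mu_v\rangle\ge\kappa\|M\|\text{ for all unit }v\},$$
and hence so does $dDf/d|Df|$, almost everywhere with respect to $|Df|$. This cone is pointed and its nonzero elements have rank $m\ge2$. The quoted theorem applies.

If $m=n$, the least singular value of each $M\in K$ is at least $\kappa$. By (2.1), $f$ is injective on $U$. Hypothesis (H) remains true when $C$ is replaced by $\mathbb R^n$. With the constants belonging to that choice, injectivity, Theorem 3.4 ii) and (3.1) give
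$$\min_{\|y-x\|=r}\|f(y)-f(x)\|\ge\kappa_1\omega(x,r/2)\ge\frac{\kappa_1}{2^\beta c_1}\max_{\|y-x\|=r}\|f(y)-f(x)\|$$
for $x$ near $a$ and small $r$. This is the metric definition of quasiconformality. □

**Example 3.6.** The assumption $m\ge2$ is necessary. Let $f(t)=t+\phi(t)$ with $\phi$ continuous and nondecreasing. Its mollifications have derivatives in $[1,\infty)$, so (H) holds with $C=\mathbb R$. If $\phi(t)=0$ for $t\le0$ and $\phi(t)=1/\log(1/t)$ for small $t>0$, both conclusions of Theorem 3.4 fail at $0$. If $\phi$ is the Cantor function, $f$ is not in $W^{1,1}$ near $0$.

For $m=n\ge2$ the Hölder exponent can be arbitrarily small. Let $0<\alpha<1$, and let $Q$ be the set of symmetric matrices with spectrum in $[\alpha,1]$. For $j\ge2$, the maps $(\|x\|^2+1/j)^{(\alpha-1)/2}x$ have derivatives in $K_Q$ when $\|x\|<1/2$. So their limit $\|x\|^{\alpha-1}x$ satisfies (H) at $0$.

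**Remark 3.7.** The variant with partial approximate Jacobians [10, Theorem 4.3] has a different hypothesis, to which our results do not apply. That variant needs an additional restriction on $C$. Indeed, take
$$f(x,y)=x+\sqrt{\max\{x,0\}}+y,\qquad C=\{(x,y):x\ge y^2\}.$$
The sets $[1,\infty)$ and $\{1\}$ are partial approximate Jacobians everywhere. Each functional $tx+y$ with $t>0$ takes both signs on $C$, so the hypothesis of that theorem holds at the origin. Yet $f\ge0=f(0,0)$ on $C$.

## 4. Level Sets and Integrability

In this section $2\le m<n$ and $I=[-\frac12,\frac12]^n$. We write $|G|$ for the Lebesgue measure of $G$.

Fix an $m\times n$ matrix $A$ such that any $m$ of its columns are independent and $A\mathbb Z^n$ is dense in $\mathbb R^m$. Almost every matrix has these properties. Indeed, by Kronecker's theorem, density holds for a surjective $A$ whose row space contains no nonzero integer vector.

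The first lemma uses the method of staircase laminates introduced by Faraco [3]. Our staircase enlarges one column at a time while its convex hull remains surjective.

**Lemma 4.1.** *Let $p>n/(n-m+1)$. There is a compact convex set $Q\ni A$ of surjective matrices with the following property. For every $L\ge1$ there are $\lambda>1$, $\varphi\in C_c^\infty(\operatorname{int}I,\mathbb R^m)$ and an open set $G\subseteq I$ such that*
$$A+\nabla\varphi\in K_Q\ \text{ on }I,\qquad A+\nabla\varphi=\lambda A\ \text{ on }G,\qquad\lambda^p|G|>L.$$

*Proof.* Put $k=n-m+1$ and choose $\tau\in(n/p,k)$. For $h>0$ let $\theta=\tau/(\tau+h)$. Since
$$\theta^n(1+h)^p=1+(p-n/\tau)h+O(h^2),$$
we can fix $h>0$ and $\mu\in(0,\theta)$ with $\mu^n(1+h)^p>1$.

Let $e_1,\dots,e_n$ be the standard basis and define
$$d^0=(1,\dots,1),\qquad d^i=d^{i-1}+he_i,\qquad b^i=d^{i-1}-\tau e_i\qquad(1\le i\le n).$$
Any $k$ coordinates of any of these vectors have sum at least $k-\tau>0$. The same holds for every $d$ in their convex hull. Such a $d$ has at most $k-1$ zero coordinates, hence at least $m$ nonzero ones, so $A\operatorname{diag}(d)$ is surjective. These matrices form a compact convex set. Let $Q$ be its closed $\epsilon$-neighborhood, with $\epsilon>0$ so small that all elements of $Q$ are surjective.

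Choose $\theta'\in(\mu,\theta)$. Since $\theta'h<(1-\theta')\tau$, there is a smooth $1$-periodic function $\psi$ with $-\tau\le\psi'\le h$ and $\psi'=h$ on an open interval of length $\theta'$.

Suppose a smooth map has derivative $tA\operatorname{diag}(d^{i-1})$, where $t\ge1$, on a nonempty open set $G_0\subseteq I$. Choose $\chi\in C_c^\infty(G_0)$ with $0\le\chi\le1$ and $\chi=1$ on an open subset of nearly full measure. For a large integer $j$, add to the map the function
$$x\mapsto t\,j^{-1}\chi(x)\psi(jx_i)\,Ae_i .$$
The new derivative on $G_0$ is
$$tA\operatorname{diag}\big(d^{i-1}+\chi(x)\psi'(jx_i)e_i\big)+O(1/j).$$
The vector in parentheses lies in $[b^i,d^i]$. So, for large $j$, the new derivative belongs to $tQ$ on $G_0$. It equals $tA\operatorname{diag}(d^i)$ on an open subset of measure at least $\mu|G_0|$.

Start from $x\mapsto Ax$ on $\operatorname{int}I$ and perform this step for $i=1,\dots,n$. Since $A\operatorname{diag}(d^n)=(1+h)A$, the cycle can be repeated. After $l$ cycles we have $\lambda=(1+h)^l$ and $|G|\ge\mu^{nl}$. Thus $\lambda^p|G|\to\infty$ as $l\to\infty$. □

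The second lemma will let us reach every level set.

**Lemma 4.2.** *There is $\gamma>0$, depending only on $A$, with the following property. Given $\rho\in(0,1]$, for all sufficiently large $\nu$ and all $x\in\mathbb R^n$,*
$$\#\{\ell\in\mathbb Z^n:\|\ell-x\|_\infty\le\nu/8,\ \|A\ell-Ax\|\le\rho\}\ge\gamma\rho^m\nu^{n-m}.$$

*Proof.* By density, finitely many balls $B_m(A\ell,\rho/2)$ cover $A(I)$. Using integer translations, we find $R$ such that every $x$ admits $\ell_0\in\mathbb Z^n$ with
$$\|\ell_0-x\|_\infty\le R,\qquad\|A\ell_0-Ax\|\le\rho/2.$$

For $\nu\ge1$, the cube $[0,\nu/16]^n$ contains at least $(\nu/16)^n$ integer points. Its image under $A$ is covered by at most $c_A(\nu/\rho)^m$ sets of diameter at most $\rho/2$, where $c_A$ depends only on $A$. One of these sets contains the images of at least $\gamma\rho^m\nu^{n-m}$ of the integer points, where $\gamma=16^{-n}/c_A$.

Subtracting one of these points from each of them gives as many integer vectors $\ell'$ with $\|\ell'\|_\infty\le\nu/16$ and $\|A\ell'\|\le\rho/2$. If $\nu\ge16R$, all the vectors $\ell_0+\ell'$ are counted in the statement. □

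**Theorem 4.3.** *Let $2\le m<n$ and $p>n/(n-m+1)$. There are a continuous map $f:\mathbb R^n\to\mathbb R^m$ and a number $d_0>n-m$ such that*

i) *$f$ satisfies (H) at every point, with $C=\mathbb R^n$ and a constant approximate Jacobian map;*

ii) *$f\notin W^{1,p}_{loc}$;*

iii) *$f^{-1}(y)$ has Hausdorff dimension at least $d_0$ for every $y\in\mathbb R^m$.*

*Proof.* Since $(m-1)(n-m)>0$, we have $n/(n-m+1)<m$. Decreasing $p$ only strengthens ii), so we may assume $p<m$.

Choose $\eta\in(0,1]$ with $W:=B_m(0,\eta)\subseteq A([-\frac18,\frac18]^n)$. Apply Lemma 4.1 with $L=\max\{1,2/(\gamma\eta^m)\}$. For sufficiently small $s<1/\lambda$, the set $G$ contains cubes $z_i+sI$, $1\le i\le N$, with disjoint interiors and
$$Ns^n\lambda^p>L.\tag{4.1}$$

Extend $\varphi$ to be $\mathbb Z^n$-periodic. For a large odd integer $\nu$, specified below, put
$$g(x)=Ax+\nu^{-1}\varphi(\nu x),\qquad\sigma=s/\nu,$$
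$$Z=\{(z_i+\ell)/\nu:\ 1\le i\le N,\ \ell\in\mathbb Z^n,\ \|\ell\|_\infty\le(\nu-1)/2\}.$$
Then $g(x)=Ax$ near $\partial I$. The $N\nu^n$ cubes $z+\sigma I$, $z\in Z$, lie in $I$ and have disjoint interiors. On each of them $\nabla g=\lambda A$.

Define maps on $I$ as follows. Let $f_0(x)=Ax$. Let $f_{j+1}=g$ outside these cubes, and let
$$f_{j+1}(z+\sigma x)=g(z)+\lambda\sigma f_j(x)\qquad(z\in Z,\ x\in I).$$
Since $\lambda K_Q\subseteq K_Q$, induction shows that $f_j$ is smooth, equals $Ax$ near $\partial I$, and has derivative in $K_Q$. Moreover,
$$\sup_I\|f_{j+1}-f_j\|\le(\lambda\sigma)^j\sup_I\|f_1-f_0\|,\qquad\lambda\sigma<1.$$
So $f_j$ converges uniformly to a continuous map $f$ satisfying
$$f(z+\sigma x)=g(z)+\lambda\sigma f(x)\qquad(z\in Z,\ x\in I).\tag{4.2}$$
Extend $f$ to $\mathbb R^n$ by $f(x+\ell)=f(x)+A\ell$ for $\ell\in\mathbb Z^n$, and extend each $f_j$ likewise. Lemma 2.1 with $K=K_Q$ gives i).

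Suppose $f\in W^{1,p}_{loc}$, and put $E=\int_I\|\nabla f\|^p$. Then $0<E<\infty$, since $f$ is not constant on $I$. But (4.2) and (4.1) give
$$E\ge N\nu^n\sigma^n\lambda^pE=Ns^n\lambda^pE>E.$$
This contradiction proves ii).

For iii) it suffices to consider $y\in W$, because $W+A\mathbb Z^n=\mathbb R^m$. Call $z\in Z$ *good for $y$* if
$$y_z:=\frac{y-g(z)}{\lambda\sigma}\in W.$$
Write $y=Ax_0$ with $\|x_0\|_\infty\le1/8$. Fix vectors $w_i$, independent of $\nu$ and $y$, with $Aw_i=Az_i+\varphi(z_i)$. The point $z=(z_i+\ell)/\nu$ is good exactly when
$$\|A\ell-A(\nu x_0-w_i)\|\le\lambda s\eta .$$
Choose $\nu$ so large that Lemma 4.2 applies with $\rho=\lambda s\eta$ and that $\nu/4+\max_i\|w_i\|_\infty\le(\nu-1)/2$. This choice is independent of $y$, and every $\ell$ supplied by that lemma is admissible in the definition of $Z$. The number of good points is therefore at least
$$N\gamma(\lambda s\eta)^m\nu^{n-m}=\gamma\eta^m\,Ns^n\lambda^m\,\sigma^{m-n}\ge2\sigma^{m-n},$$
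by (4.1) and $\lambda^m\ge\lambda^p$. Put
$$N'=\lceil2\sigma^{m-n}\rceil,\qquad d_0=\frac{\log N'}{\log(1/\sigma)}>n-m.$$

Select $N'$ cubes $z+\sigma I$ with $z$ good for $y$. Inside each of them, after rescaling, repeat the selection with $y_z$ in place of $y$, and continue. The $j$-th generation consists of $(N')^j$ cubes of side $\sigma^j$ with disjoint interiors. By (4.2), on these cubes
$$\|f-y\|\le(\lambda\sigma)^j\big(\max_I\|f\|+\eta\big).$$
Hence the limiting compact set lies in $f^{-1}(y)$.

Choosing one of the $N'$ subcubes uniformly at random at each stage defines a probability measure on this set. A set of diameter $r\in(\sigma^{j+1},\sigma^j]$ meets at most $3^n$ cubes of generation $j$. Its measure is thus at most
$$3^n(N')^{-j}=3^n\sigma^{jd_0}\le3^n\sigma^{-d_0}r^{d_0}.$$
The mass distribution principle gives iii). □

For a locally Lipschitz map, almost every level set has locally finite $(n-m)$-dimensional Hausdorff measure [4, 2.10.25]. So iii) cannot occur under Pourciau's hypotheses.

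The range $2\le m<n$ in iii) is exact. If $m=1$, Lemma 2.3 places the level sets near $a$ in Lipschitz graphs. If $m=n\ge2$, the map is locally injective by Corollary 3.5.

Part ii) shows that, even for $m=2$, the exponent in Corollary 3.5 has no lower bound greater than $1$ valid in all dimensions $n$. We do not know whether, for $2\le m<n$, hypothesis (H) always implies $f\in W^{1,\,n/(n-m+1)}$ near $a$.

## 5. The Generalized Lagrange Multiplier Rule

Consider the problem
$$\text{(P)}\qquad\min f(x)\quad\text{subject to}\quad g_i(x)\le0\ \ (1\le i\le k),\qquad h_j(x)=0\ \ (1\le j\le q),$$
where now $f$ is real-valued and $F=(f,g,h):\mathbb R^n\to\mathbb R^{1+k+q}$ is continuous. For a feasible point $\bar x$, let $\Lambda$ be the set of unit vectors $v=(v_0,v',v'')\in\mathbb R\times\mathbb R^k\times\mathbb R^q$ with
$$v_0\ge0,\qquad v_i'\ge0,\qquad v_i'g_i(\bar x)=0\qquad(1\le i\le k).$$

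Let $\partial F$ be an approximate Jacobian map which is upper semicontinuous at $\bar x$. The multiplier rule [10, Theorem 5.1] states that if $\bar x$ is a local solution, then
$$M^Tv=0\quad\text{for some }v\in\Lambda\text{ and some }M\in\overline{co}\,\partial F(\bar x)\cup co[(\partial F(\bar x))_\infty\setminus\{0\}].\tag{5.1}$$
Say that the rule *excludes* $\bar x$ if (5.1) fails for at least one such $\partial F$. When there is an equality constraint, we can describe the excluded points exactly.

**Theorem 5.1.** *Let $q\ge1$ and let $\bar x$ be feasible. The rule excludes $\bar x$ if and only if there are $\kappa,\delta>0$ such that every $v\in\Lambda$ admits a unit vector $u_v$ with*
$$\langle v,F(x+tu_v)-F(x)\rangle\ge\kappa\big(t+\operatorname{diam}F(B_n(x,t))\big)\tag{5.2}$$
*whenever $t>0$ and $B_n(x,2t)\subseteq B_n(\bar x,\delta)$. In that case $F$ is Hölder continuous near $\bar x$.*

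*Proof.* Take $C=\mathbb R^n$, $a=\bar x$ and $S=\Lambda\cup(-\Lambda)$. Exclusion of $\bar x$ is equivalent to (H$_\Lambda$) for $F$. It is also equivalent to (H$_S$), because the condition $M^Tv\ne0$ is even in $v$.

The set $S$ contains the great circle in the coordinate plane of $f$ and $h_1$. Hence exclusion implies (5.2) by Theorem 3.3, and Hölder continuity by Theorem 3.4 i). Conversely, (5.2) implies (H$_\Lambda$) by the last assertion of Theorem 3.3. □

**Corollary 5.2.** *Let $q\ge1$ and let $\bar x$ be feasible. Suppose that one of the following holds.*

i) *$F$ is not Hölder continuous on any neighborhood of $\bar x$.*

ii) *$F$ is not Lipschitz on any neighborhood of $\bar x$, but at least one of $f$, the $h_j$ and the active $g_i$ is Lipschitz near $\bar x$.*

*Then (5.1) holds for every approximate Jacobian map which is upper semicontinuous at $\bar x$, whether or not $\bar x$ is optimal.*

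*Proof.* Otherwise the rule excludes $\bar x$, which is incompatible with i) by Theorem 5.1. In case ii), take $v$ in (5.2) to be the coordinate vector of the Lipschitz component. Then $\operatorname{diam}F(B_n(x,t))=O(t)$ uniformly for $x$ near $\bar x$. So $F$ is Lipschitz near $\bar x$, a contradiction. □

**Example 5.3.** Let $n=2$, $k=0$ and $q=1$. Near the origin, let
$$F(x)=\frac{x}{\|x\|\log(1/\|x\|)},\qquad F(0)=0.$$
Locally the feasible set is the $x_1$-axis, and the objective is strictly increasing along it. So the origin is not a local solution. By Corollary 5.2, it nevertheless satisfies (5.1) for every approximate Jacobian map which is upper semicontinuous there.
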